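# The lower tail of the maximum of uncorrelated self-normalized sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** The upper tail of the maximum of uncorrelated self-normalized sums is known to be Gaussian in relative error, in every dimension. This paper studies the lower tail. Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^p$ with mean zero, covariance $I_p$ and $\max_j\mathbb E|X_{1j}|^{2+\tau}\le\gamma$, where $\tau>0$ and $\gamma>1$. Let $T_{n,j}$ be the self-normalized sum of the $j$th coordinate, and let $\psi=p(1-\Phi(x))$. We prove that, over all such laws,

$$\sup\mathbb P\Big(\max_{1\le j\le p}T_{n,j}\le x\Big)\sim\Phi(x)^p+\frac{\gamma-1}{n^{\tau/2}}\Big(\frac{x^2}{2\log\psi}\Big)^{1+\tau/2},$$

provided that $x\to\infty$, $\psi\to\infty$, $\log p=o(n)$ and $x\le n^\kappa$ for some $\kappa<\min\{\tau/(4+2\tau),1/6\}$. The second term comes from one observation that inflates all denominators at once. The condition $\log p=o(n)$ cannot be weakened. For $\tau\le1$, $\psi\to\infty$ and $1\ll x\ll n^{\tau/(4+2\tau)}$, we also obtain a necessary and sufficient condition on $p$ for a uniform Cramér type theorem in the lower tail.

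*Key words and phrases.* Self-normalized sums, lower tail, moderate deviations, one big jump.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. random vectors in $\mathbb R^p$ with zero means. With $0/0=0$, put

$$T_{n,j}=\frac{\sum_{i=1}^nX_{ij}}{(\sum_{i=1}^nX_{ij}^2)^{1/2}},\qquad M_n=\max_{1\le j\le p}T_{n,j}.$$

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. For one coordinate with unit variance and $\mathbb E|X_{1j}|^{2+\tau}\le\gamma$, $0<\tau\le1$, Jing, Shao and Wang [7] proved

$$\mathbb P(T_{n,j}>x)=\bar\Phi(x)\big\{1+O\big((1+x)^{2+\tau}n^{-\tau/2}\big)\big\}\tag{1.1}$$

for $0\le x\le n^{\tau/(4+2\tau)}\gamma^{-1/(2+\tau)}$. An ordinary sum with finitely many moments has an additional tail term caused by one large summand (Nagaev [10]). Self-normalization removes that term.

Qiu, Chen and Shao [12] showed that if the coordinates are merely uncorrelated, then

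$$\frac{\mathbb P(M_n>x)}{1-\Phi(x)^p}\to1\tag{1.2}$$

uniformly for $0\le x\ll n^{\tau/(4+2\tau)}$ and all $p$. Chernozhukov and Chetverikov [3] extended this to correlations bounded away from one, and to probabilities of leaving a rectangle. Wu, Guo and Zhou [15] obtained polynomial relative errors under an additional envelope moment. Absolute error bounds are given by Chang et al. [1] and Su and Zhao [14], and Edgeworth expansions in polynomial dimension by Jirak and Peer [8].

The uniformity in $p$ in (1.2) suggests a question. When $\psi=p\bar\Phi(x)$ is large, both sides of the ratio are close to one, and the rare event is that *no* coordinate exceeds $x$. How small is $\mathbb P(M_n\le x)$? The results above give no information once this probability is below their additive errors. Lower tails of Gaussian maxima have been studied, for instance by Lopes and Yao [9], but we know of no counterpart for self-normalized sums.

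For independent coordinates, (1.1) gives $\mathbb P(M_n\le x)\sim\Phi(x)^p$ whenever $\psi\ll n^{\tau/2}/x^{2+\tau}$. We show that for uncorrelated coordinates the uniform approximation ends when $\psi$ reaches the *logarithm* of this bound. Beyond that point a one-jump term takes over. Its worst-case size is found with the exact constant, for $\log p=o(n)$ and $x$ in the range stated in the abstract. Thus the large summand that self-normalization removes from the upper tail reappears in the lower tail.

The main tool is a relative approximation of the lower tail for samples without outliers, with an additive error of arbitrarily high order. Its proof combines the joint tail theorem of [12] with a Lindeberg interpolation (see Chatterjee [2]) that keeps the observations exchangeable, as in Deng and Zhang [5]. The variational form of a self-normalized sum goes back to Shao [13]. The fact that one observation raises $T_{n,j}^2$ by at most one is also used in [8, 15]. For very large $p$ we use a partition function and its overlap, as for directed polymers in Comets, Shiga and Yoshida [4].

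Section 2 states the main results, and Section 3 applies them to the high dimensional $t$-test. Section 4 derives them from two auxiliary results, which are proved in Sections 5 and 6.

## 2. Main results

We write $a_n\ll b_n$ if $a_n/b_n\to0$, and $a_n\sim b_n$ if $a_n/b_n\to1$. Limits are taken as $n\to\infty$, with $p$ and $x$ depending on $n$.

Fix $\tau>0$ and $\gamma>1$, and put $q=2+\tau$. Let $\mathcal P$ be the class of laws of $X_1$ on $\mathbb R^p$ such that

$$\mathbb EX_1=0,\qquad \mathbb EX_1X_1^T=I_p,\qquad \max_{1\le j\le p}\mathbb E|X_{1j}|^q\le\gamma.\tag{2.1}$$

Unit variances are no restriction, since $T_{n,j}$ is scale invariant. Define

$$\psi=p\bar\Phi(x),\qquad J=\frac{\gamma-1}{n^{\tau/2}}\Big(\frac{x^2}{2\log\psi}\Big)^{q/2},\qquad\kappa_\tau=\min\Big\{\frac{\tau}{4+2\tau},\frac16\Big\}.\tag{2.2}$$

We use two ranges for $x$:

- **(C1)** $1\ll x\le n^\kappa$ for some fixed $\kappa<\kappa_\tau$.
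- **(C2)** $\tau\le1$ and $1\ll x\ll n^{\tau/(4+2\tau)}$.

**Theorem 2.1.** *Let $\psi\to\infty$. Assume either (C1) and $\log p\ll n$, or (C2) and $\psi\le n^{\tau/2}/x^q$. Then*

$$\sup_{\mathcal P}\mathbb P(M_n\le x)\sim\Phi(x)^p+J\tag{2.3}$$

*and*

$$\sup_{\mathcal P}\mathbb P\Big(\max_{1\le j\le p}|T_{n,j}|\le x\Big)\sim(2\Phi(x)-1)^p+J.\tag{2.4}$$

The next theorem is the lower-tail counterpart of (1.2). It makes no prior restriction on the growth of $p$.

**Theorem 2.2.** *Let $\psi\to\infty$, and assume (C1) or (C2). Then*

$$\sup_{\mathcal P}\Big|\frac{\mathbb P(M_n\le x)}{\Phi(x)^p}-1\Big|\to0\quad\text{if and only if}\quad J\ll\Phi(x)^p.\tag{2.5}$$

*The same holds for $\max_j|T_{n,j}|$, with $(2\Phi(x)-1)^p$ in place of $\Phi(x)^p$.*

**Remark 2.1.** Let $\Delta=x^qn^{-\tau/2}$ and fix $\varepsilon>0$. The condition in (2.5) holds if $\psi\le(1-\varepsilon)\log(1/\Delta)$ and fails if $\psi\ge(1+\varepsilon)\log(1/\Delta)$. For third moments and $p=n^c$, the transition is at $\psi\sim\frac12\log n$. Note also that $J\ll\Delta$, so even an additive error bound of the order of the relative error in (1.1) would not give (2.3).

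**Example 1.** Let $X_{ij}=B_ie_{ij}$. Here the $e_{ij}$ are independent symmetric signs, and the $B_i\ge0$ are i.i.d., independent of the signs, with $\mathbb EB_1^2=1$ and $\mathbb EB_1^q\le\gamma$. One value of $B_i^2$ slightly above $2n(\log\psi)/x^2$ forces every $|T_{n,j}|$ below $x$ with high probability. The suprema in Theorem 2.1 are approached by two-point laws for $B_1$. A rare common observation with independent signs also appears, for another purpose, in [15, Example 2.3].

The effect does not require a law of $B_1$ that changes with $n$. Suppose that $\psi\to\infty$, that (C1) holds, and that $\mathbb P(B_1>t)\sim ct^{-a}$ with $a>q$. Then (4.6) below gives

$$\mathbb P(M_n\le x)\ge(c-o(1))\,n\,\{x^2/(2n\log\psi)\}^{a/2}.$$

**Remark 2.2.** The condition $\log p\ll n$ is optimal. Under (C1), formula (2.3) fails whenever $(\log p)/n\to c\in(0,\infty]$; see Section 4.3. We do not treat correlated coordinates or bounded $x$. Under (C2) alone with $\psi>n^{\tau/2}/x^q$, we prove only the lower bound in (2.3).

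## 3. Lower $p$-values of the high dimensional $t$-test

Gaussian calibration of the maximum test for $H_0:\mathbb EX_1=0$ is based on

$$U_n=\big(2\Phi(\max_j|T_{n,j}|)-1\big)^p.$$

The usual $p$-value is $1-U_n$. A small value of $U_n$ itself says that the statistics are all smaller than chance should allow. This is the evidence sought when one asks whether reported data fit a hypothesis too well.

For $\tau\le1$, the two-sided form of (1.2) gives $\mathbb P(1-U_n<\alpha)\sim\alpha$ as long as $\log(p/\alpha)\ll n^{\tau/(2+\tau)}$. The other end behaves differently.

**Proposition 3.1.** *Let $p\to\infty$ with $\log p\le n^{2\kappa}$ for some $\kappa<\kappa_\tau$. Let $\alpha\to0$ with $\log\log(1/\alpha)\ll\log p$. Then*

$$\sup_{\mathcal P}\mathbb P(U_n\le\alpha)\sim\alpha+\frac{\gamma-1}{n^{\tau/2}}\Big(\frac{\log p}{\log\log(1/\alpha)}\Big)^{1+\tau/2}.\tag{3.1}$$

So with third moments and $p=n$, a nominal level $n^{-100}$ has a worst-case size of $n^{-1/2+o(1)}$.

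## 4. Proof of main results

Throughout, $c$ and $C$ are positive constants that may depend on fixed parameters, but not on $n$, $p$, $x$ or the law in $\mathcal P$. Put

$$q_0=\min\{q,3\},\qquad b=(2\log p)^{1/2},\qquad\delta=b^{q_0}n^{1-q_0/2},\qquad L=\log\psi.$$

Since $\gamma>1$, condition (2.1) also holds with $q_0$ in place of $q$. For $z\in\mathbb R^p$, let $A(z)=(p^{-1}\sum_j|z_j|^{q_0})^{1/q_0}$, and set

$$G=\{z:A(z)\le\delta^{1/8}\sqrt n/b\}.$$

An observation outside $G$ is called an *outlier*. Markov's inequality gives

$$\mathbb P(X_1\notin G)\le\gamma\delta^{5/8}/n\qquad(\delta\le1).\tag{4.1}$$

**Theorem 4.1.** *Let $p\to\infty$ and $\delta\to0$. Fix $\varepsilon>0$ and an integer $K\ge1$. Uniformly over $\mathcal P$, $n/2\le m\le n$, $2\le y\le b$ and $S\subset\{1,\dots,p\}$ with $|S|\ge\varepsilon p$,*

$$\mathbb P\Big(\max_{j\in S}T_{m,j}\le y\Bigm|X_1,\dots,X_m\in G\Big)=(1+o(1))\Phi(y)^{|S|}+O(\delta^K).\tag{4.2}$$

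*The same holds for $|T_{m,j}|$, with $2\Phi-1$ in place of $\Phi$.*

**Proposition 4.2.** *Let $x\to\infty$, $\log p\ll n$ and $x/b\le n^{-c_0}$ for some fixed $c_0>0$. Then*

$$\sup_{\mathcal P}\mathbb P(M_n\le x)\le(\gamma-1+o(1))\,n\,(b\sqrt n/x)^{-q}.$$

We need two elementary facts. Truncation and Hoeffding's inequality give, for fixed $\varepsilon>0$,

$$\mathbb P\Big(\sum_{i\le m}X_{ij}^2<(1-\varepsilon)m\Big)\le e^{-cm}.\tag{4.3}$$

Also, uniformly over $U\ge0$ with $\mathbb EU\ge1$ and $\mathbb EU^{q/2}\le\gamma$,

$$\mathbb P(U>v)\le(\gamma-1+o(1))v^{-q/2}\qquad(v\to\infty).\tag{4.4}$$

Indeed, $\mathbb E(U;U\le v)\ge1-\gamma v^{-\tau/2}$. By Jensen's inequality $\mathbb E(U^{q/2};U\le v)\ge1-o(1)$, so $\mathbb E(U^{q/2};U>v)\le\gamma-1+o(1)$.

### 4.1. The lower bound

Assume $\psi\to\infty$ and (C1) or (C2), with $p$ otherwise arbitrary. We prove

$$\sup_{\mathcal P}\mathbb P(M_n\le x)\ge(1-o(1))(\Phi(x)^p+J).\tag{4.5}$$

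Take the model of Example 1, which belongs to $\mathcal P$. Fix $\varepsilon\in(0,1)$ and put $H^2=2(1+\varepsilon)nL/x^2$. Then $H\to\infty$ and $nH^{-q}\to0$. We claim that

$$\mathbb P\Big(\max_j|T_{n,j}|\le x,\ \max_iB_i\ge H\Big)\ge(1-o(1))\,n\,\mathbb P(B_1\ge H).\tag{4.6}$$

Consider the event that $B_1\ge H>\max_{i\ge2}B_i$ and $\sum_{i\ge2}B_i^2\le(1+\varepsilon/4)n$. By the law of large numbers for uniformly integrable arrays, it has probability $(1-o(1))\mathbb P(B_1\ge H)$.

Condition on values of the $B_i$ in this event. If $\sum_{i\ge2}B_i^2=0$, then every $|T_{n,j}|$ equals one. Otherwise $w=B_1/(\sum_{i\ge2}B_i^2)^{1/2}$ satisfies $x^2w^2\ge2(1+\varepsilon/2)L$, and $|T_{n,j}|>x$ implies

$$\frac{|\sum_{i\ge2}B_ie_{ij}|}{(\sum_{i\ge2}B_i^2)^{1/2}}>z:=x\sqrt{1+w^2}-w.$$

Since $x\to\infty$ and $xw\to\infty$,

$$z^2-x^2\ge x^2w^2-2xw-2xw^2=(1-o(1))x^2w^2.$$

A Rademacher sum of unit variance exceeds $z\ge0$ in absolute value with probability at most $C\bar\Phi(z)$ (Pinelis [11]). Hence the conditional probability that some $|T_{n,j}|$ exceeds $x$ is at most

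$$Cp\bar\Phi(z)\le C\psi e^{-(z^2-x^2)/2}\le C\psi^{-\varepsilon/4}\to0.$$

Summing over the position of the large observation proves (4.6).

Now let $B_1=H$ with probability $(\gamma-1)H^{-q}$. Otherwise let $B_1$ equal the constant in $(0,1]$ that makes $\mathbb EB_1^2=1$. Then $\mathbb EB_1^q\le\gamma$, and the right side of (4.6) is $(1-o(1))(1+\varepsilon)^{-q/2}J$.

With probability tending to one no $B_i$ equals $H$. Given this, the $T_{n,j}$ are independent normalized Rademacher sums. Put $\Delta_0=x^{q_0}n^{1-q_0/2}$.

- If $\psi\le\Delta_0^{-1/2}$, then (1.1) shows that the conditional probability of $\{M_n\le x\}$ is $(1+o(1))\Phi(x)^p$.
- If $\psi>\Delta_0^{-1/2}$, then $\Phi(x)^p\le e^{-\psi}\ll J$, under either (C1) or (C2).

Adding the two disjoint contributions and letting $\varepsilon\downarrow0$ proves (4.5). The same argument gives the lower bound in (2.4).

### 4.2. Proof of Theorem 2.1

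It remains to prove the upper bounds. We begin with (2.3).

*Step 1: reduction.* Under (C1), fix $\kappa'\in(\kappa,\kappa_\tau)$. If $b>n^{\kappa'}$, then $2L\sim b^2$ and Proposition 4.2 gives the result. Passing to subsequences, we may therefore assume $b\le n^{\kappa'}$ under (C1).

For large $n$ we have $b^2\le2L+2x^2\le4x^2L$. Hence

$$\vartheta:=b^qn^{-\tau/2}\le Cx^qn^{-\tau/2}L^{q/2}\le CJL^q.\tag{4.7}$$

In both remaining cases,

$$\delta\to0\quad\text{and}\quad\delta^K\ll J\quad\text{for some fixed }K.\tag{4.8}$$

Under (C1) this holds because $\delta\le n^{-c}$ and $J\ge n^{-C}$. Under (C2) we have $\delta=\vartheta$ and $L\le\log(n^{\tau/2}/x^q)$, so it follows from (4.7) with $K=2$.

Let $O$ be the set of indices of the outliers. By Theorem 4.1,

$$\mathbb P(M_n\le x,\ O=\varnothing)\le(1+o(1))\Phi(x)^p+o(J).\tag{4.9}$$

By (4.1), $\mathbb P(|O|>r)=O(\delta^K)$ for $r=2K$.

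Write $A_i=A(X_i)$, so that $\mathbb EA_i^2\ge1$ and $\mathbb EA_i^q\le\gamma$. We have $\vartheta=\delta$ if $\tau\le1$, and $\vartheta\le\delta^\tau$ if $\tau>1$. In either case Markov's inequality gives

$$\mathbb P(O\ne\varnothing)\le\gamma\vartheta\delta^{-q/8}\le\gamma\vartheta^{5/8}.\tag{4.10}$$

*Step 2: conditioning on the outliers.* Fix $\varepsilon\in(0,1/4)$. Condition on $O$, with $1\le|O|\le r$, and on the values of the outliers. The other observations are then i.i.d. with the law of $X_1$ given $X_1\in G$. Let $T_j'$ be their self-normalized sums and $V_j'^2$ their sums of squares.

For a fixed $u>1$, put

$$\Omega=\frac{x^2}n\sum_{i\in O}A_i^2,\qquad S=\Big\{j:\sum_{i\in O}X_{ij}^2\le u\sum_{i\in O}A_i^2\Big\},\qquad h=\frac{u\Omega}{1-\varepsilon/8}.$$

By Markov's inequality over $j$, $|S|\ge(1-1/u)p$. By (4.3), all $V_j'^2$ exceed $(1-\varepsilon/8)n$, except on an event of conditional probability $O(pe^{-cn})=O(\delta^K)$. Off that event, for $j\in S$,

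$$\sum_{i\in O}X_{ij}^2\le\frac{hV_j'^2}{x^2},\qquad\Big|\sum_{i\in O}X_{ij}\Big|\le\frac{\sqrt{rh}\,V_j'}{x}.$$

Consequently, for $j\in S$, $T_j'>y$ implies $T_{n,j}>x$, where

$$y=\sqrt{x^2+h}+\sqrt{rh}/x.$$

We have $y^2-x^2\le(1+o(1))h+2\sqrt{rh}$. Mills' ratio therefore gives

$$|S|\bar\Phi(y)\ge(1-1/u-o(1))\,\psi\exp\big\{-(1+o(1))(h/2+\sqrt{rh})\big\}.\tag{4.11}$$

If $|S|\bar\Phi(y)\ge1$, then $y\le b$. In that case Theorem 4.1 bounds the conditional probability of $\{M_n\le x\}$ by

$$2\exp\{-|S|\bar\Phi(y)\}+O(\delta^K).\tag{4.12}$$

*Step 3: three sizes of outliers.* Let $\varepsilon_1>0$ be a sufficiently small constant depending on $r$. All events below are intersected with $\{1\le|O|\le r\}$.

(i) Suppose $\Omega\le\varepsilon_1$. With $u=4$, (4.11) gives $|S|\bar\Phi(y)\ge\psi/2$. Since $\Phi(x)^p=e^{-(1+o(1))\psi}$, (4.7), (4.10) and (4.12) bound the contribution of this case, up to $o(J)$, by

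$$C\vartheta^{5/8}e^{-\psi/2}\le CL^{5q/8}e^{-\psi/10}J^{5/8}\{\Phi(x)^p\}^{3/8}=o(J+\Phi(x)^p).$$

(ii) Suppose $\varepsilon_1<\Omega\le2(1-\varepsilon)L$. With $u=1+\varepsilon/8$ we have $h\le2(1-\varepsilon/2)L$, so $|S|\bar\Phi(y)\ge\psi^{\varepsilon/4}$. This case requires some $A_i^2>\varepsilon_1n/(rx^2)$, which has probability at most $CJL^{q/2}$. Its contribution is at most

$$CJL^{q/2}\exp(-\psi^{\varepsilon/4})+O(\delta^K)=o(J).$$

(iii) Suppose $\Omega>2(1-\varepsilon)L$. Then either some $A_i^2$ exceeds $2(1-2\varepsilon)nL/x^2$, or two of them exceed $2\varepsilon nL/(rx^2)$. By (4.4), the first event has probability at most $(1+o(1))(1-2\varepsilon)^{-q/2}J$. The second has probability $O(J^2)$.

Adding (4.9) and these three bounds, and letting $\varepsilon\downarrow0$, proves (2.3).

For (2.4), Proposition 4.2 applies as it stands, because $M_n\le\max_j|T_{n,j}|$. In Step 2, $|T_j'|>y$ implies $|T_{n,j}|>x$. Steps 1–3 then go through with the two-sided form of Theorem 4.1 and with $2\bar\Phi$ in place of $\bar\Phi$. ∎

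### 4.3. Proofs of Theorem 2.2, Remark 2.2 and Proposition 3.1

*Theorem 2.2.* Necessity follows from (4.5). Conversely, if $J\ll\Phi(x)^p$, then $\psi\le2\log(n^{\tau/2}/x^q)$ for large $n$. Hence Theorem 2.1 applies and (4.8) holds. Theorem 2.1 gives the upper bound for the ratio. Theorem 4.1 and (4.1) give, uniformly over $\mathcal P$,

$$\mathbb P(M_n\le x)\ge(1-o(1))\Phi(x)^p-O(\delta^K)=(1-o(1))\Phi(x)^p.$$

The two-sided case is identical. ∎

*Remark 2.2.* The Cramér rate function of a symmetric sign is strictly larger than $u^2/2$ for $0<u\le1$, and a sum of $n$ signs never exceeds $n$. So there is a fixed $u<\sqrt{2c}$ such that, with probability tending to one, all $p$ sums of $n-1$ signs are at most $un$.

Use the two-point law of Section 4.1 with $H=un/(x-1)$. If exactly one $B_i$ equals $H$, then with probability tending to one $M_n\le(un+H)/H=x$. Thus $\mathbb P(M_n\le x)\ge(\gamma-1-o(1))nH^{-q}$. The ratio of this bound to $\Phi(x)^p+J$ tends to $(\sqrt{2c}/u)^q>1$. ∎

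*Proposition 3.1.* Define $x$ by $(2\Phi(x)-1)^p=\alpha$. Then $2\psi=p(1-\alpha^{1/p})\sim\log(1/\alpha)$. Hence $\log\psi\sim\log\log(1/\alpha)$ and $x^2\sim2\log p$. Now apply (2.4). ∎

## 5. Proof of Theorem 4.1

In this section we write $q$ for $q_0$ and $n$ for $m$; the latter changes only constants. The index $j$ ranges over $S$. Put $d=|S|$ and $\psi_y=d\bar\Phi(y)$.

By (4.1), conditioning on $\mathcal G=\{X_1,\dots,X_n\in G\}$ may be replaced by intersecting with it. We may also assume

$$\psi_y\le\log^2(1/\delta).\tag{5.1}$$

Otherwise, raise $y$ until equality holds in (5.1). The new level is below $b$, and the result at that level shows that both the probability in (4.2) and $\Phi(y)^d$ are $O(\delta^K)$.

We use the following consequence of [12, Theorem 4.1]. For each fixed $l$, every law in $\mathcal P$, distinct $j_1,\dots,j_l$ and $0\le z\le n^{(q-2)/(2q)}$,

$$\mathbb P(T_{n,j_1}>z,\dots,T_{n,j_l}>z)\le C_l\bar\Phi(z)^l.\tag{5.2}$$

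*Step 1: smoothing.* Put $k=8K+9$ and $\beta=\delta^{-1/(10k)}$, and let

$$\xi_{ij}=yX_{ij}/\sqrt n,\qquad s_j=\sum_i\xi_{ij},\qquad v_j=\sum_i\xi_{ij}^2.$$

For $v\ge0$, define

$$\Psi(s,v)=\max_{0\le t\le2}\{ts-t^2(v+1/\beta)/2\}.$$

This function is 2-Lipschitz in each argument. Its derivative in $s$ is the maximizing $t$, which is $\beta$-Lipschitz in $s$. Moreover,

$$\Psi(s+\xi,v+\xi^2)\le\Psi(s,v)+\tfrac12\qquad(\xi\in\mathbb R).\tag{5.3}$$

Always $\Psi(s_j,v_j)\le(T_{n,j}^+)^2/2$. Conversely, suppose $v_j\ge y^2/2$ and $T_{n,j}>y'$, where $0<y'\le\sqrt2\,y$. Choosing $t=y'/\sqrt{v_j}$ gives $\Psi(s_j,v_j)>y'^2/2-2/\beta$.

Let $z_0$ be either $y^2/2$ or $y^2/2-3/\beta$. Let $F$ increase smoothly from $0$ to $1$ on $[z_0,z_0+1/\beta]$, with $|F'|\le C\beta$ and $|F''|\le C\beta^2$. Put

$$F_j=F(\Psi(s_j,v_j)),\qquad\Sigma=\sum_jF_j.$$

Let $\lambda$ be either $\log\beta$ or $\log(\beta/2)$. We shall prove

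$$\mathbb E(e^{-\lambda\Sigma};\mathcal G)=(1+o(1))\Phi(y)^d+O(\delta^K).\tag{5.4}$$

This implies (4.2). With $z_0=y^2/2$, the event $\max_jT_{n,j}\le y$ forces $\Sigma=0$, which gives the upper bound. With $z_0=y^2/2-3/\beta$,

$$\mathbb 1\Big(\max_jT_{n,j}\le y\Big)\ge e^{-\lambda\Sigma}(2-2^\Sigma)-\mathbb 1\Big(\min_jv_j<y^2/2\Big),\qquad\lambda=\log\beta.$$

The two cases of (5.4), together with (4.3), then give the lower bound.

For either choice of $z_0$, $F_j>0$ implies $T_{n,j}>(y^2-6/\beta)^{1/2}$. Also $F_j=1$ if $v_j\ge y^2/2$ and $T_{n,j}>(y^2+6/\beta)^{1/2}$. By (1.1) and (4.3),

$$\mathbb Ee^{-\lambda F_j}=1-\bar\Phi(y)(1+O(1/\beta)).$$

Hence, by (5.1),

$$\prod_j\mathbb Ee^{-\lambda F_j}=(1+o(1))\Phi(y)^d.\tag{5.5}$$

*Step 2: interpolation.* Let $P$ be the law of $X_1$, $P_G$ its unnormalized restriction to $G$, and $Q$ the product of its marginals. Put

$$\mu_t=tP_G+(1-t)Q,\qquad I(t)=\int e^{-\lambda\Sigma}\,d\mu_t^{\otimes n}.$$

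Then $I(1)$ is the left side of (5.4), and $I(0)$ is the left side of (5.5).

Fix the first $n-1$ observations. Let $s_j',v_j'$ and $\Sigma'$ be the corresponding quantities, and let $u=e^{-\lambda\Sigma'}$. Let $g(z)$ be the value of $e^{-\lambda\Sigma}$ when the last observation is $z$. By symmetry,

$$I'(t)=n\int D\,d\mu_t^{\otimes(n-1)},\qquad D=\int g\,dP_G-\int g\,dQ.\tag{5.6}$$

Define the active coordinates by

$$\mathcal C=\{j:\Psi(s_j',v_j')>y^2/2-1\},\qquad N=|\mathcal C|.$$

By (5.3), a coordinate outside $\mathcal C$ contributes zero to $\Sigma'$ and to $\Sigma$, whatever $z$ is.

If $j\in\mathcal C$, then $T_{n-1,j}>(y^2-2)^{1/2}$. The measure $\mu_t$ is dominated by $tP+(1-t)Q$, which belongs to $\mathcal P$. Thus (5.2) gives, for every fixed $l$ and distinct $j_1,\dots,j_l$,

$$\mu_t^{\otimes(n-1)}(j_1,\dots,j_l\in\mathcal C)\le C_l\bar\Phi(y)^l,\qquad\int N^l\,d\mu_t^{\otimes(n-1)}\le C_l(1+\psi_y)^l.\tag{5.7}$$

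*Step 3: one observation.* If $N=0$, then $g=u=1$ and $|D|\le C\delta^{5/8}/n$, in agreement with (5.9) below. Let $N\ge1$. With $\xi_j=yz_j/\sqrt n$, we can write

$$g=u\exp\Big\{-\lambda\sum_{j\in\mathcal C}f_j(\xi_j)\Big\}.$$

By the smoothness of $F$ and $\Psi$, there are numbers $c_j$ such that

$$|f_j|\le1,\qquad|f_j(\xi)-c_j\xi|\le C\beta^2\xi^2,\qquad|c_j|\le C\beta.$$

Let $0<a\le1/(\beta^2N)$, and put

$$\zeta_j=\xi_j/a,\qquad\mathcal B=\{j:|\zeta_j|>1\},\qquad\nu=\max_j\int|\zeta_j|^q\,dP\le\frac{C\delta}{na^q}.$$

Define $Y_j=\lambda f_j(\xi_j)\mathbb 1(j\notin\mathcal B)$, $Y=\sum_{j\in\mathcal C}Y_j$ and $\tilde g=ue^{-Y}$. Since $\lambda\le\beta$ and $2<q\le3$, there are numbers $c_j'$ with

$$|c_j'|\le\frac CN,\qquad|Y_j|\le\frac CN\min\{|\zeta_j|,1\},\qquad|Y_j-c_j'\zeta_j|\le\frac CN|\zeta_j|^{q-1}.$$

Under both $P$ and $Q$ the $\zeta_j$ are centered and uncorrelated. The inequalities of Hölder and Minkowski therefore give, under both laws,

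$$|Y|\le C,\qquad\mathbb E|Y|^3\le C\nu,\qquad|\mathbb EY_jY_{j'}|\le C\nu/N^2\quad(j\ne j').$$

The moments $\mathbb EY_j$ and $\mathbb EY_j^2$ are the same under the two laws. Expanding $e^{-Y}$ to second order and using (4.1), we obtain

$$\Big|\int\tilde g\,dP_G-\int\tilde g\,dQ\Big|\le Cu(\nu+\delta^{5/8}/n).\tag{5.8}$$

Note that $g=\tilde g$ when $\mathcal B\cap\mathcal C=\varnothing$. The opposite event has probability at most $N\nu$ under either law.

*Case $N\le\beta$.* Take $a=\beta^{-3}$, so that $\nu\le C\delta\beta^9/n$. Each coordinate in $\mathcal B\cap\mathcal C$ changes $g/\tilde g$ by a factor of at most $e^\lambda\le\beta$. Hence

$$|g-\tilde g|\le C\beta^ku\,\mathbb 1(\mathcal B\cap\mathcal C\ne\varnothing)+C\,\mathbb 1(|\mathcal B\cap\mathcal C|\ge k).$$

Since $\beta^{k+10}\le\delta^{-1/2}$, this and (5.8) give

$$|D|\le C\delta^{1/2}u/n+CR,\qquad R=(P_G+Q)(|\mathcal B\cap\mathcal C|\ge k).\tag{5.9}$$

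In this case we also have

$$\int g\,d\mu_t\ge cu\,\mu_t(\mathcal B\cap\mathcal C=\varnothing)\ge cu/2.\tag{5.10}$$

*Case $N>\beta$.* Take $a=1/(\beta^2N)$. Since $g\le1$ and $\tilde g\le C$, (5.8) gives

$$|D|\le C\beta^6N^4/n.\tag{5.11}$$

*Step 4: averaging.* By (5.1), and (5.7) with a sufficiently large fixed $l$,

$$\beta^6\int N^4\,\mathbb 1(N>\beta)\,d\mu_t^{\otimes(n-1)}=O(\delta^K).$$

We now bound the integral of $R$, with $a=\beta^{-3}$. This is where the absence of outliers is used. For $z\in G$, the proportion $\theta(z)=|\mathcal B|/d$ satisfies

$$\theta(z)\le C\delta^{q/8}a^{-q}\le C\delta^{1/4}\beta^9\le\delta^{1/8},$$

and $\int\theta\,dP\le\nu$.

For fixed $z$, (5.7) bounds the $\mu_t^{\otimes(n-1)}$-measure of $\{|\mathcal B\cap\mathcal C|\ge k\}$ by $C(\theta(z)\psi_y)^k$. Under $Q$, independence of the coordinates gives $Q(|\mathcal B\cap\mathcal C|\ge k)\le(N\nu)^k$. Therefore

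$$n\int R\,d\mu_t^{\otimes(n-1)}\le C(1+\psi_y)^k\,n\nu\,\big(\delta^{(k-1)/8}+\nu^{k-1}\big)=O(\delta^K).$$

Combining these bounds with (5.6) and (5.9)–(5.11), we get

$$|I'(t)|\le C\delta^{1/2}I(t)+C\delta^K.$$

Gronwall's inequality gives $I(1)=(1+O(\delta^{1/2}))I(0)+O(\delta^K)$. With (5.5), this proves (5.4).

For the two-sided statement, maximize over $|t|\le2$ in the definition of $\Psi$. Then replace $T_{n,j}$ by $|T_{n,j}|$ and $\bar\Phi$ by $2\bar\Phi$, and apply (1.1) and (5.2) to each choice of signs. ∎

## 6. Proof of Proposition 4.2

Put $H=b\sqrt n/x$. Then $n^{1+2c_0}\le H^2\le n^2$ and $b\ge n^{c_0}$. Call an event *negligible* if its probability is $o(nH^{-q})$. In particular, events of probability $O(n^{-q})$ are negligible.

We use Freedman's inequality [6]. If martingale differences are at most $M$ and their conditional variances sum to at most $v$, then their largest partial sum exceeds $u$ with probability at most

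$$\min\Big\{\exp\Big(-\frac{u^2}{2(v+Mu)}\Big),\ \Big(\frac{ev}{Mu}\Big)^{u/M}\Big\}.\tag{6.1}$$

Fix $\varepsilon\in(0,1/10)$, and set

$$t=(1-\varepsilon)b/\sqrt n,\qquad\ell=t^{-1+(q_0-2)/4},\qquad s=\varepsilon^2b^2/(8H^2).$$

Then $t\to0$, $\ell\to\infty$ and $t\ell\to0$. Write $\bar X_{ij}=X_{ij}\mathbb 1(|X_{ij}|\le\ell)$ and $\tilde X_{ij}=X_{ij}-\bar X_{ij}$. Uniformly in $j$, $j'$ and bounded $\theta$,

$$\mathbb E|\tilde X_{ij}|=o(t),\qquad\mathbb E\bar X_{ij}\bar X_{ij'}=\mathbb 1(j=j')+o(1),\qquad\mathbb Ee^{\theta t\bar X_{ij}}=1+\tfrac12\theta^2t^2+o(t^2).\tag{6.2}$$

Define

$$\bar S_{ij}=\sum_{h\le i}\bar X_{hj},\qquad Y_{ij}=t|\tilde X_{ij}|+sX_{ij}^2,\qquad Z_i=\sum_j\exp\Big(t\bar S_{ij}-\sum_{h\le i}Y_{hj}\Big).$$

Let $\pi_{ij}$ be the $j$th term of $Z_i$ divided by $Z_i$. Let $\langle\cdot\rangle_i$ denote the average over $j$ with the weights $\pi_{i-1,j}$, which are independent of $X_i$. By Jensen's inequality,

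$$\log(Z_i/Z_{i-1})\ge\chi_i-e^{2t\ell}\langle Y_i\rangle_i,\qquad\chi_i=\log\langle e^{t\bar X_i}\rangle_i.\tag{6.3}$$

Let $\mathbb E_{i-1}$ denote conditional expectation given $X_1,\dots,X_{i-1}$. Expanding the logarithm and using (6.2), we get

$$\mathbb E_{i-1}\chi_i\ge\tfrac12t^2\Big(1-\max_j\pi_{i-1,j}-o(1)\Big),\qquad\mathbb E_{i-1}\chi_i^2\le Ct^2,\qquad|\chi_i|\le t\ell.\tag{6.4}$$

*Step 1: the exceptional events.* Put $U_i=\langle X_i^2\rangle_i$. Then $\mathbb E_{i-1}U_i=1$ and $\mathbb E_{i-1}U_i^{q/2}\le\gamma$. By (4.4),

$$\mathbb P\Big(\max_iU_i>(1-8\varepsilon)H^2\Big)\le(\gamma-1+o(1))(1-8\varepsilon)^{-q/2}nH^{-q}.\tag{6.5}$$

For fixed $\varepsilon'>0$, the event that two of the $U_i$ exceed $\varepsilon'H^2$ has probability $O((nH^{-q})^2)$, and so is negligible. By (6.1),

$$\mathbb P\Big(\sum_iU_i\mathbb 1(U_i\le\varepsilon'H^2)>\varepsilon H^2\Big)\le\Big(\frac{2en}{\varepsilon H^2}\Big)^{\varepsilon/(2\varepsilon')}.$$

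This is negligible if $\varepsilon'$ is small enough. Thus, outside the event in (6.5) and negligible events,

$$\sum_iU_i\le(1-7\varepsilon)H^2.\tag{6.6}$$

On (6.6), every $\langle|\tilde X_i|\rangle_i$ is at most $\sqrt{U_i}\le H$. These variables have conditional means $o(t)$ and conditional second moments at most one. Truncate them at $H$ and apply (6.1) with $u=b\sqrt{n/x}$. The resulting bound $(ex^{3/2}/b^2)^{\sqrt x}$ is negligible. So we may also assume $t\sum_i\langle|\tilde X_i|\rangle_i=o(b^2)$, and hence

$$e^{2t\ell}\sum_i\langle Y_i\rangle_i\le s(1-7\varepsilon)H^2+o(b^2)\le(\varepsilon^2/8+o(1))b^2.\tag{6.7}$$

Finally, apply Markov's inequality with (6.2), and (6.1) with (6.4), allowing a deviation $b^2/\log n$ in each. Outside a negligible event, for all $i\le n$ and $\theta\in\{1-\varepsilon,1,(1-\varepsilon)^{-1}\}$,

$$\sum_je^{\theta t\bar S_{ij}}\le p\,e^{\theta^2t^2i/2+o(b^2)},\qquad\sum_{h\le i}(\chi_h-\mathbb E_{h-1}\chi_h)\ge-o(b^2).\tag{6.8}$$

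The $o(\cdot)$ terms are deterministic and uniform in $i$. It suffices to show that $M_n>x$ whenever (6.6)–(6.8) hold.

*Step 2: the weights stay small.* We prove by induction that $\max_j\pi_{ij}\le1/\log n$. This is true for $i=0$. If it is true before time $i$, then (6.3), (6.4), (6.7) and (6.8) give

$$\log Z_i\ge\log p+t^2i/2-s(1-7\varepsilon)H^2-o(b^2).\tag{6.9}$$

By (6.8) with $\theta=(1-\varepsilon)^{-1}$,

$$\max_jt\bar S_{ij}\le(1-\varepsilon)\log p+\frac{t^2i}{2(1-\varepsilon)}+o(b^2).$$

Since $\log p=b^2/2$ and $t^2n=(1-\varepsilon)^2b^2$, it follows that

$$\max_j\log\pi_{ij}\le-\frac{\varepsilon b^2}2+\frac{\varepsilon(1-\varepsilon)b^2}2+\frac{\varepsilon^2b^2}8+o(b^2)=-\Big(\frac{3\varepsilon^2}8-o(1)\Big)b^2.$$

This closes the induction, and (6.9) holds for $i=n$.

*Step 3: a large coordinate.* By (6.8) with $\theta=1-\varepsilon$, the coordinates with $\bar S_{nj}<(1-\varepsilon)tn$ contribute to $Z_n$ at most

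$$e^{\varepsilon(1-\varepsilon)t^2n}\sum_je^{(1-\varepsilon)t\bar S_{nj}}\le p\exp\{(1-\varepsilon^2)t^2n/2+o(b^2)\}.$$

By (6.9), this is less than $Z_n/2$. The remaining coordinates therefore carry at least half of $Z_n$. Comparing (6.9) with (6.8) for $\theta=1$, we find a coordinate $j$ such that

$$\bar S_{nj}\ge(1-\varepsilon)^2b\sqrt n,\qquad\sum_iY_{ij}\le s(1-7\varepsilon)H^2+o(b^2).$$

For large $n$, the second inequality gives

$$\sum_iX_{ij}^2\le(1-3\varepsilon)^2H^2,\qquad\sum_i|\tilde X_{ij}|\le\varepsilon^2b\sqrt n.$$

Hence

$$T_{n,j}\ge\frac{(1-2\varepsilon)b\sqrt n}{(1-3\varepsilon)H}>x.$$

So $\mathbb P(M_n\le x)$ is at most the right side of (6.5) plus $o(nH^{-q})$. Letting $\varepsilon\downarrow0$ completes the proof. ∎
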